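# Non-monotone index models in polynomial time: sharp exponents and a dichotomy under a lattice hardness assumption

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how accurately a function $g(\beta_0'x)$ can be estimated in time polynomial in the sample size $n$ and the dimension. The link $g$ is bounded and crosses each level a bounded number of times. Nothing is assumed about its smoothness or about the law of the covariates. We also treat the larger level-index model, in which each level set has its own index.

For the usual response laws, exhaustive search attains squared error $n^{-2/3}$, up to logarithms and powers of the dimension. Assuming that the Continuous LWE problem is hard, we show that the best exponent of $n$ attainable in polynomial time depends on the law of the response.

- In the level-index model it is exactly $2/5$ for every one-parameter exponential family except the Bernoulli family, for which it is $0$.
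- In the single-index model, as soon as unimodal links are allowed, it is $0$ for the Bernoulli family and lies in $[2/5,1/2]$ for the others.
- In both models it is exactly $b$ for Gaussian errors whose variance may vary by $n^{-b}$, $0\le b\le 2/5$.

For a categorical response with an analytic one-to-one parametrization, the exponent is positive if and only if no law of the family is a mixture of the others. The risk bounds for our estimators do not use the hardness assumption.

**Key words:** single-index model; non-monotone link; rank correlation; computational lower bound; Forster transform.

**AMS Classification:** 62G08, 62G20, 68Q17, 68Q32.

## 1 Introduction

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, with $X\in\mathbb R^p$. In a single-index model the response is governed by a parameter $m(X)=g(\beta_0'X)$, with $g$ and $\beta_0$ unknown. The basic example is
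$$Y=g(\beta_0'X)+\varepsilon,\qquad E(\varepsilon|X)=0.\tag{1.1}$$

Han (1987) handled monotone links by maximizing a rank correlation, in a framework that includes binary and ordinal responses. Geenens and Simar (2005) proposed to remove monotonicity by ranking the fitted values instead of the indices. In exchange they kept to additive errors independent of $X$ and, in their section 4, to links with finitely many turning points. They also stressed the tension between estimators that are fast and estimators that are accurate. We measure that tension, and show that once the link may turn, some restriction on the response is unavoidable.

Throughout, $m$ takes values in $[0,1]$ and the law of $X$ is arbitrary. We consider two models, both defined by the ordering that $m$ induces.

- **The single-index model $\mathcal S_k$.** Here $m(x)=g(\beta_0'x)$, and for every $t$ the indicator $1(g(u)>t)$ changes value at most $k$ times as $u$ increases. Unimodal links belong to $\mathcal S_2$, and continuous links with $k$ monotone pieces belong to $\mathcal S_k$. The integer $k$ is fixed.
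- **The level-index model $\mathcal L$.** There is a set $\mathcal X$ of probability one with the following property. For every real $t$ and every finite $F\subset\mathcal X$, some $\beta$ satisfies $\beta'x>0$ at the points of $F$ where $m(x)>t$, and $\beta'x<0$ at the other points of $F$.

In $\mathcal S_k$, a polynomial of degree at most $k$ in $\beta_0'x$ has the required signs on $F$. So $\mathcal S_k$ becomes a submodel of $\mathcal L$, in dimension $(p+1)^k$, when $x$ is replaced by $(1,x)^{\otimes k}$.

With an arbitrary design $\beta_0$ need not be identified. We therefore use the risk $E\|\hat m-m\|^2$, in the norm of $L^2(P_X)$. The **polynomial-time exponent** $a^*$ of a model is the supremum of the $a\ge0$ for which some polynomial-time estimator has risk at most $Cp^Cn^{-a}$, for a constant $C$, all $n$ and $p$, and all laws of the model. The embedding above gives
$$a^*(\mathcal L)\le a^*(\mathcal S_k)\le a^*(\mathcal S_2),\qquad k\ge2.\tag{1.2}$$

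A polynomial-time estimator must return a function that can itself be evaluated in polynomial time. It may be randomized, and it may consult a table of polynomial size depending only on $n$, $p$ and the response family. To count time, we take covariates to be rational and read responses to polynomially many digits. The risk bounds do not use rationality.

Our lower bounds assume hypothesis (H) of section 4, a standard consequence of the worst-case quantum hardness of lattice problems. Under (H) we obtain the following values.

| Response | $a^*(\mathcal S_k)$, $k\ge2$ | $a^*(\mathcal L)$ |
|---|---|---|
| Bernoulli (logit or probit) | $0$ | $0$ |
| Any other one-parameter exponential family; ordered logit or probit with at least three categories | in $[2/5,1/2]$ | $2/5$ |
| Gaussian errors with conditional variance in $[1,1+n^{-b}]$, $0\le b\le2/5$ | $b$ | $b$ |

In every row, exhaustive search attains the exponent $2/3$ (see the appendix). We also determine exactly which analytic categorical families have $a^*>0$.

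The mechanism is as follows. Suppose that $m$ is constant on most of a region and takes several values on a very thin slab. The slab can be hidden so well that a fast method sees on it only the mixture of the corresponding response laws. Progress then requires telling this mixture from the law outside the slab. A mixture of Bernoulli laws is Bernoulli, so no progress is possible. A mixture of two Gaussian laws at distance $\epsilon$ differs from a single one by $\epsilon^2$. About $\epsilon^{-4}$ observations are then needed in each of $1/\epsilon$ regions, which gives $\epsilon^2=n^{-2/5}$.

Earlier estimators fall into two groups. The classical ones, such as those of Duan and Li (1991), Ichimura (1993) and Hristache et al (2001), are analysed under conditions on the design and, usually, on the smoothness of the link. The second group aims at time polynomial in $p$. For monotone Lipschitz links and bounded covariates, see Kalai (2004), Kalai and Sastry (2009), Kakade et al (2011) and, without a correctly specified model, Gollakota et al (2023). For non-monotone links the theory mostly concerns Gaussian and related designs, where the computational gap is in the power of $p$ (Bruna et al (2023), Damian et al (2024)). The gap found here is in the power of $n$, and no fixed power of $p$ removes it.

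The closest lower bounds also start from lattice problems. Song et al (2021) treat a periodic link whose number of oscillations grows with the dimension, under small adversarial noise. Diakonikolas et al (2022) and Tiegel (2023) treat halfspaces with Massart or agnostic labels. We borrow their use of polynomial features, but our hard instances are correctly specified and have at most one turning point.

Section 2 describes the estimator and section 3 bounds its risk. Section 4 proves a general lower bound. Section 5 derives the table and returns to rank correlation. Section 6 treats categorical responses, and section 7 concludes.

## 2 The Split-and-Merge Estimator

We work in $\mathcal L$, in dimension $d$. The estimator repeatedly splits groups of observations and merges those that receive the same label. This architecture goes back to Mansour and McAllester (2002) and Kalai (2004); see also Globus-Harris et al (2023) and, for labels that record a mean and a variance, Jung et al (2021). The splits come from the transform of Forster (2002), which Diakonikolas et al (2021) used to learn noisy halfspaces without a margin.

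Fix an integer $\nu$, and put $D=d^\nu$ and $z=x^{\otimes\nu}$. Write $m_i=m(X_i)$, and $\operatorname{av}_I$ for the average over a nonempty set $I\subset\{1,\dots,n\}$.

We use Theorem 1.5 of Diakonikolas et al (2023). Given finitely many nonzero vectors $z$ of $\mathbb R^D$, a randomized strongly polynomial algorithm returns, with high probability, one of two objects:

- an invertible $A$ such that the vectors $Az/\|Az\|$ have second moment matrix at least $\mathrm{Id}/(2D)$;
- a proper subspace $W$ containing more than a fraction $\dim W/D$ of the vectors.

Repeated vectors cause no difficulty, since they can be rescaled. The output can be checked, so by repetition we may assume that all calls succeed, outside an event of probability $1/n$ on which we return $\hat m=0$.

Apply the algorithm to $X_i^{\otimes\nu}$, $i\in I$, restarting inside $W$ whenever a subspace is returned. We end with a subspace $W$ holding at least a fraction $\dim W/D$ of the vectors, and an isomorphism $A:W\to\mathbb R^{\dim W}$. Put $\psi(x)=Az/\|Az\|$ if $z\in W\setminus\{0\}$, and $\psi(x)=0$ otherwise. Then
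$$\operatorname{av}_I\,(u'\psi(X_i))^2\ge\frac1{2D}\quad\text{for every unit vector }u.\tag{2.1}$$
The *candidate splits* of $I$ are the sets $\{x:\psi_l(x)>y\}$, where $\psi_l$ is a coordinate of $\psi$ and $y\in\{\psi_l(X_i):i\in I\}$. There are at most $Dn$ of them.

**Lemma 2.1.** *Let $\varphi:[0,1]\to\mathbb R$ be such that $1(\varphi>0)$ changes value at most $\nu$ times and $\operatorname{av}_I\varphi(m_i)=0$. Let $\tau>0$, and suppose that $|\varphi(m_i)|<\tau$ for at most a fraction $1/(4D)$ of $I$. Then some candidate split $S$ satisfies*
$$|\operatorname{av}_I\,\varphi(m_i)1(X_i\in S)|\ge\frac{\tau}{8D^{3/2}}.$$

**Proof.** Sort the distinct values $m_i$, $i\in I$. At each change of $1(\varphi>0)$ along this list, the model supplies a linear form that strictly separates the lower values from the higher ones. It also supplies, with $t=-1$, a form that is positive on the whole sample. Up to sign, a product of $\nu$ such forms is positive where $\varphi(m_i)>0$ and negative elsewhere on $I$.

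This product is linear in $z$ and does not vanish identically on $W$. Hence there is a unit vector $u$ with $\varphi(m_i)\,u'\psi(X_i)\ge0$ on $I$. Since $1\ge|u'\psi|\ge(u'\psi)^2$, (2.1) gives
$$\operatorname{av}_I\,\varphi(m_i)\,u'\psi(X_i)\ge\tau\Big(\frac1{2D}-\frac1{4D}\Big).$$
Some coordinate therefore has $|\operatorname{av}_I\varphi(m_i)\psi_l(X_i)|\ge\tau/(4D^{3/2})$. Write $\psi_l=-1+\int_{-1}^11(\psi_l>y)\,dy$ and use that $\varphi$ has average zero. The bound follows for some $y$. The corresponding set cannot contain all the $X_i$, $i\in I$, so it agrees on $I$ with a candidate. $\square$

The procedure takes a finite set $\mathcal G$ of labels, a loss $\ell(y,u)$ and a number of rounds $T$. It starts from a constant map $h_0:\mathbb R^d\to\mathcal G$. Given $h_t$, consider each nonempty cell $I=\{i:h_t(X_i)=u\}$, and choose a candidate split $S$ and labels $u_1,u_2$ that minimize
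$$\sum_{i\in I}\big\{\ell(Y_i,u_1)1(X_i\in S)+\ell(Y_i,u_2)1(X_i\notin S)\big\}.$$
On $\{h_t=u\}$, set $h_{t+1}=u_1$ inside $S$ and $h_{t+1}=u_2$ outside. Labels with an empty cell are unchanged. The criterion $\hat{\mathcal R}(h)=n^{-1}\sum_i\ell(Y_i,h(X_i))$ never increases. The running time is polynomial in $D$, $|\mathcal G|$, $T$ and the length of the input.

Let $\mathcal H$ be the class of all maps obtainable in $T$ rounds with arbitrary choices of $W$, $A$, $l$, $y$ and the labels. It does not depend on the data. The next lemma is a standard counting bound, proved in the appendix.

**Lemma 2.2.** *Let $f$ be a fixed function with $|f|\le1$, and let $(X_i,\xi_i)$ be i.i.d. with $E\xi^2\le K$. For $n\ge2$,*
$$E\sup_{h\in\mathcal H}\Big|\frac1n\sum_i\xi_if(X_i,h(X_i))-E\,\xi f(X,h(X))\Big|\le C\Big(\frac{KT|\mathcal G|(D^2\log n+\log|\mathcal G|)}n\Big)^{1/2}.$$

## 3 Rate of convergence

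We make the following assumptions, with known constants $\kappa\in(0,1]$ and $K$:

(1) *the law of $X$ and the function $m$ follow $\mathcal L$ in dimension $d$;*

(2) *a known statistic $U=U(Y)$ satisfies $E(U|X)=m(X)$;*

(3) *a known statistic $V=V(Y)$ satisfies*
$$|E(V|X)-\Phi(m(X))-\sigma|\le\eta,$$
*where $\sigma$ is an unknown constant and $\Phi$ is a known function with $2\kappa\le\Phi''\le2$ on $[0,1]$;*

(4) *$EU^2$, $EV^2$, $|\sigma|$, $|\Phi|$ and $|\Phi'|$ are at most $K$.*

In model (1.1) with a finite fourth moment, take $U=Y$, $V=Y^2$ and $\Phi(t)=t^2$. Then $\eta$ measures heteroscedasticity, and $\eta=0$ for independent errors. For a binary response, $E(V|X)$ is affine in $E(U|X)$ whatever $V$ is. So the curvature required in (3) is unavailable when $\eta$ is small.

**Theorem 3.1.** *Under assumptions (1)–(4), there is a polynomial-time estimator, not depending on $\eta$, such that for $n\ge2$*
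$$E\|\hat m-m\|^2\le C\,d^{22}(\log n)^4\,(n^{-2/5}+\eta),$$
*where $C$ depends only on $\kappa$ and $K$.*

**Proof.** Take $\nu=2$, so that $D=d^2$. We may assume $D\le n$, since the bound is otherwise trivial. Put $\omega=2^{-16}\kappa D^{-5}$ and $N=\lceil n^{1/5}\rceil$.

A label is a pair $(u,\lambda)$ with $u\in\{0,1/N,\dots,1\}$ and $\lambda\in\{1,1+\omega/2,\dots,L\}$, where $L$ is the first point of this grid above $1+\log n$. Start from the label $(0,1)$, and run $T=\lceil2L^2/\omega\rceil$ rounds with the loss
$$\ell(Y;u,\lambda)=\lambda\{V-\tilde\sigma-\Phi(u)-\Phi'(u)(U-u)\}+e^{1-\lambda}.$$
Do this for each $\tilde\sigma$ in a grid of mesh $1/n$ on $[-K,K]$. Write $h=(u_h,\lambda_h)$. Among the resulting functions $u_{h_T}$, let $\hat m$ minimize $\sum_i(U_i-u_{h_T}(X_i))^2$.

We first show that every cell has a useful split, then that the loss contracts, and finally bound the risk. Define
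$$\rho(t,u)=\Phi(t)-\Phi(u)-\Phi'(u)(t-u),$$
$$F(v)=\inf_{\lambda\ge1}(\lambda v+e^{1-\lambda})=2v-v\log v,\qquad 0\le v\le1.$$
We have $\kappa(t-u)^2\le\rho(t,u)\le(t-u)^2$. A set $I$ has mean $\mu=\operatorname{av}_Im_i$ and dispersion $v=\operatorname{av}_I\rho(m_i,\mu)$, and
$$\operatorname{av}_I\rho(m_i,u)=v+\rho(\mu,u).\tag{3.1}$$

*Step 1: every cell has a useful split*

For a split of $I$, let $\alpha_j$, $\mu_j$ and $v_j$, $j=1,2$, be the proportions, means and dispersions of the two parts. We claim that some candidate satisfies
$$\Gamma:=F(v)-\sum_j\alpha_jF(v_j)\ge\omega v.\tag{3.2}$$
Assume $v>0$, and put $s=\sqrt v$ and $s_j=\sqrt{v_j}$. By (3.1), $v=\sum\alpha_jv_j+B$, where $B=\sum\alpha_j\rho(\mu_j,\mu)$. Direct substitution gives
$$\Gamma=(1-\log v)B+\sum_j\alpha_j\Big\{v_j\log\frac{v_j}v-v_j+v\Big\}\ge B+\sum_j\alpha_j(s_j-s)^2.\tag{3.3}$$
Here we used $x\log(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$.

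For $\theta$ uniform on $[-1/2,1/2]$, consider
$$\varphi(t)=\rho(t,\mu)-v-\theta s(t-\mu).$$
This function has average zero on $I$. It is convex, so $1(\varphi>0)$ changes value at most twice.

If $|t-\mu|\le s/2$, then $\varphi(t)\le-v/2$. If $|t-\mu|>s/2$, then $\varphi(t)$ is uniform on an interval of length at least $v/2$. In both cases
$$P_\theta\{|\varphi(t)|<v/(16D)\}\le1/(4D).$$
So for some $\theta$, Lemma 2.1 applies with $\tau=v/(16D)$. It yields a candidate with
$$\frac v{64D^{5/2}}\le2|\operatorname{av}_I\varphi(m_i)1(X_i\in S)|=\sum_j\alpha_j\,|\rho(\mu_j,\mu)+v_j-v-\theta s(\mu_j-\mu)|.$$
By (3.3) and the Cauchy–Schwarz inequality,
$$B\le s\sqrt\Gamma,\qquad\sum\alpha_j|v_j-v|\le2s\sqrt\Gamma,\qquad\sum\alpha_j|\mu_j-\mu|\le\sqrt{\Gamma/\kappa}.$$
Hence $v/(64D^{5/2})\le4s\sqrt{\Gamma/\kappa}$, which is (3.2).

*Step 2: contraction*

Consider a run with $|\tilde\sigma-\sigma|\le1/n$, and the noiseless criterion
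$$\mathcal R(h)=\frac1n\sum_i\big\{\lambda_h(X_i)\,\rho(m_i,u_h(X_i))+e^{1-\lambda_h(X_i)}\big\}.$$
Let $\Delta=\sup_{\mathcal H}|\hat{\mathcal R}-\mathcal R|$. We have $T|\mathcal G|\le CNL^3D^{10}$. Lemma 2.2, applied to $U-E(U|X)$ and to $V-E(V|X)$, gives
$$E\Delta\le CL^3D^6n^{-2/5}+L(\eta+1/n).\tag{3.4}$$
Evaluating the loss only to accuracy $1/n$ does not affect this order.

On a set with dispersion $v$, every label has noiseless average loss at least $F(v)$, by (3.1). Round $\mu$ to the grid, and round $1-\log v$ upwards to the grid, capping it at $L$. The resulting label has average loss at most
$$F(v)+\omega v/2+L/N^2+1/n.$$

Split a cell as in (3.2), and label its two parts in this way. Since $\sum\alpha_jv_j\le v$ and $F(v)\le Lv+1/n$, the new average loss on the cell is at most
$$F(v)-\frac{\omega v}2+\frac L{N^2}+\frac1n\le\Big(1-\frac\omega{2L}\Big)F(v)+\frac L{N^2}+\frac2n.$$
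In terms of $\hat{\mathcal R}$, the procedure does at least as well as this choice made in every cell. Therefore
$$\mathcal R(h_{t+1})\le\Big(1-\frac\omega{2L}\Big)\mathcal R(h_t)+\frac L{N^2}+\frac2n+2\Delta.$$
Iterating from $\mathcal R(h_0)\le2$ and using (3.4), we obtain
$$E\mathcal R(h_T)\le CL^4D^{11}(n^{-2/5}+\eta).\tag{3.5}$$

*Step 3: the risk*

Let $\|\cdot\|_n$ be the empirical norm. For every $h$ we have $\kappa\|u_h-m\|_n^2\le\mathcal R(h)$. Up to a term free of $h$, the selection criterion divided by $n$ equals
$$\|u_h-m\|_n^2+\frac2n\sum_i(U_i-m_i)(m_i-u_h(X_i)).$$
By Lemma 2.2, the supremum over $\mathcal H$ of the last term, in absolute value, has expectation $O(L^2D^6n^{-2/5})$. The same lemma with $\xi=1$ gives the same bound for $\|u_h-m\|^2-\|u_h-m\|_n^2$. Together with (3.5), this proves the theorem. $\square$

## 4 Computational lower bounds

Let $w$ be a unit vector of $\mathbb R^q$ and let $0<\varsigma<1$. Put $\Theta^2=4q+\varsigma^2$ and $\delta=\sqrt{8\pi q}/\Theta^2$. Let $H_{w,\varsigma}$ be the law of
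$$\xi=G+(\delta J+\varsigma N/\Theta)\,w.$$
Here $G$ is standard normal on $w^\perp$, $N$ is standard normal on $\mathbb R$, $P(J=j)\propto\exp(-\pi j^2/\Theta^2)$ for $j\in\mathbb Z$, and the three are independent. The law is concentrated near equally spaced parallel hyperplanes. Both $\delta$ and $p_0=P(J=0)$ are of order $q^{-1/2}$.

This is the homogeneous Continuous LWE distribution of Bruna et al (2021), with noise parameter $\varsigma$ and frequency $2\sqrt q$, rescaled by $\sqrt{2\pi}$. We assume:

(H) *For every fixed integer $c\ge1$, no family of polynomial-size circuits distinguishes polynomially many independent draws from $H_{w,q^{-c}}$, with $w$ uniform on the sphere, from as many draws from $N(0,\mathrm{Id}_q)$, with advantage at least $1/2$ for all large $q$.*

Bruna et al (2021) give a polynomial-time quantum reduction to this problem from worst-case lattice problems with polynomial approximation factors. So (H) holds unless those problems have polynomial-size quantum circuits.

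The key step is to attach to $\xi$ a label that can be read on the central hyperplane and nowhere else, without knowing $w$. We encode the label in the size of a tiny perturbation and then discard the length of the vector. The fluctuation of the length drowns the perturbation on every hyperplane except the one through the origin. This is a selective form of what cryptographers call noise flooding.

Fix $r\ge2$, positive weights $\alpha_1,\dots,\alpha_r$ with sum one, and $\zeta=q^{-c}$ for an integer $c\ge1$. Put $\sigma_j=\zeta^{2(r-j+1)}$ and $\varsigma=\sigma_1$. Given $\xi$, draw $S\sim\alpha$ and $G'\sim N(0,\mathrm{Id}_q)$ independently, and set
$$\xi'=\xi+\sigma_SG',\qquad X=\sqrt q\,\xi'/\|\xi'\|.\tag{4.1}$$
Round each coordinate of $X$ at random, without bias, to a neighbouring multiple of $2^{-q}$. Computing with $O(q)$ digits then changes the law of $(X,S)$ by an exponentially small amount in total variation, which we ignore.

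Let $Z_w(x)$ be the smallest $j$ such that $|w'x|\le\sigma_j/\zeta$, and let $Z_w(x)=0$ if there is none.

**Lemma 4.1.** *If $\xi\sim N(0,\mathrm{Id}_q)$, then $X$ and $S$ are independent.*

*If $\xi\sim H_{w,\varsigma}$, let $S^*=Z_w(X)$ when $Z_w(X)\ne0$, and let $S^*$ be an independent draw from $\alpha$ otherwise. Then the laws of $(X,S)$ and $(X,S^*)$ are within $O(\zeta)$ in total variation, and $P(Z_w(X)=j)=p_0\alpha_j+O(\zeta)$ for $1\le j\le r$.*

**Proof.** In the first case $\xi'$ is spherically symmetric given $S$, which proves the claim.

In the second case, given $S=j$ and $J$, the vector $\xi'$ is distributed as
$$(1+\sigma_j^2)^{1/2}G+(\delta J+\tilde\sigma_jN)w,\qquad\sigma_j\le\tilde\sigma_j\le2\sigma_j.$$
Outside an event of exponentially small probability, $\sqrt q/2\le\|\xi'\|\le2\sqrt q$.

If $J=0$, then $\sigma_j\zeta<|w'X|\le\sigma_j/\zeta$ except with probability $O(\zeta)$. Note that $\sigma_j\zeta=\sigma_{j-1}/\zeta$ for $j\ge2$. If $J\ne0$, then $|w'X|>\zeta=\sigma_r/\zeta$ except with probability $O(\zeta)$, because $\zeta=o(\delta)$. Thus
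$$P\{Z_w(X)\ne S\,1(J=0)\}=O(\zeta).\tag{4.2}$$

Now fix $J\ne0$. The event $|\tilde\sigma_jN|\le\delta/2$ fails with probability $O(\zeta)$. On this event, $\xi'$ is a positive multiple of $uG+\delta Jw$, where
$$u=\frac{(1+\sigma_j^2)^{1/2}}{1+\tilde\sigma_jN/(\delta J)},\qquad|u-1|\le C\zeta^2\sqrt q\,(1+|N|).$$
Here $u\in[2/3,3]$ and $u$ is independent of $G$. By Pinsker's inequality, given $u$, the laws of $uG$ and $G$ are within $C\sqrt q\,|u-1|$.

So, given $J\ne0$ and $S=j$, the law of $X$ is within $O(\zeta+q\zeta^2)=O(\zeta)$ of a law that does not depend on $j$. Redrawing $S$ on the event $\{J\ne0\}$ therefore changes the law of $(X,S)$ by $O(\zeta)$. With (4.2), this proves both statements. $\square$

We now build regression models. Fix $r$, the weights $\alpha_j$, a number $a_0\in[0,1]$ and a constant $K$. Suppose that for each large $n$ we are given an integer $M\le n$, numbers $t_{ij}\in[0,1]$ and laws $Q_{ij}$, for $1\le i\le M$ and $0\le j\le r$, such that for every $i$:

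(a) *the variance of $t_{iS}$, for $S\sim\alpha$, equals a common value $\epsilon^2\ge n^{-a_0}/K$;*

(b) $\chi^2\big(\sum_{j\ge1}\alpha_jQ_{ij}\,\|\,Q_{i0}\big)\le KM/n$.

Take $n=q^A$ for an integer $A\ge1$, and $\zeta=n^{-3}$. For unit vectors $\mathbf w=(w_1,\dots,w_M)$, define a law $P_{\mathbf w}$ as follows. A block number $B$ is uniform on $\{1,\dots,M\}$. Given $B=i$, the vector $X$ is produced by (4.1) from $H_{w_i,\varsigma}$. With $j=Z_{w_i}(X)$, the response has law $Q_{ij}$ and the target is $m(i,X)=t_{ij}$. The covariates are $(B,X)$.

**Theorem 4.2.** *Assume (H), (a) and (b). For every $a>a_0$ and every $C$ there is an $A$ such that no polynomial-time estimator has risk at most $Cq^Cn^{-a}$ under every $P_{\mathbf w}$, for all large $q$.*

**Proof.** Choose $A$ so large that $Cq^Cn^{-a}=o(p_0\epsilon^2)$, and suppose that such an estimator exists. We may assume that it takes values in $[0,1]$. We build a test that contradicts (H).

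*Step 1: the test*

Choose $i^*$ uniformly, and independent uniform directions $w_i$ for $i\ne i^*$. Generate $n$ block numbers. In the blocks $i\ne i^*$, generate observations as under $P_{\mathbf w}$. In block $i^*$, apply (4.1) to a challenge vector and draw $Y\sim Q_{i^*S}$. Compute $\hat m$ from this sample.

Write $t_j=t_{i^*j}$ and $\bar t=\sum_{j\ge1}\alpha_jt_j$. Apply (4.1) to $n^4$ further challenge vectors, and average $\hat m(i^*,X)(t_S-\bar t)$ over them. Reject the Gaussian hypothesis if the average exceeds $p_0\epsilon^2/2$.

Given $\hat m$ and $i^*$, the average has standard deviation at most $n^{-2}=o(p_0\epsilon^2)$. For Gaussian challenges its mean is zero, by Lemma 4.1. The test then rejects with probability $o(1)$.

*Step 2: the estimator succeeds on the simulated sample*

Let the challenges come from $H_{w,\varsigma}$, and put $w_{i^*}=w$. Let $\mathcal E$ be the event that the squared error of $\hat m$, integrated conditionally on $B=i^*$, exceeds $p_0\epsilon^2/16$.

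If the sample came from $P_{\mathbf w}$, then $i^*$ would be independent of $\mathbf w$ and of the sample. The expected error in block $i^*$ would equal the average risk, and Markov's inequality would give $P(\mathcal E)=o(1)$.

Next, modify block $i^*$ by drawing $Y\sim Q_{i^*S^*}$. This only replaces $Q_{i^*0}$ by the mixture in (b). Given $(\mathbf w,i^*)$, the $\chi^2$ divergence per observation is at most $K/n$, because block $i^*$ has probability $1/M$. The likelihood ratio of the whole sample therefore has second moment at most $e^K$. By the Cauchy–Schwarz inequality, $\mathcal E$ still has probability $o(1)$.

Finally, replacing $S^*$ by $S$ changes probabilities by $O(n\zeta)=o(1)$, and gives the sample of step 1.

*Step 3: the test rejects*

Write $Z=Z_w(X)$. By Lemma 4.1, the conditional mean of the test statistic is
$$E[\hat m(i^*,X)(t_Z-\bar t)1(Z\ne0)]+O(\zeta).$$
With $m$ in place of $\hat m$, this equals $p_0\epsilon^2+O(\zeta)$. Outside $\mathcal E$, the Cauchy–Schwarz inequality bounds the difference by $(1/4+o(1))p_0\epsilon^2$. Since $\zeta=o(p_0\epsilon^2)$, the test rejects with probability $1-o(1)$.

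All the auxiliary variables, including the responses and the other blocks, are independent of the challenge. By averaging, they can be fixed at values that preserve the advantage. The test is then a polynomial-size circuit. Since $\varsigma=q^{-6rA}$, this contradicts (H). $\square$

It remains to place these laws in our models. Suppose that $t_{i1}<\dots<t_{ir}$ for every $i$.

- **One block.** If $M=1$, take $X^{\otimes2}$ as covariate and $(w'X)^2$ as index. The link takes the successive values $t_{11},\dots,t_{1r},t_{10}$. It has at most one turning point, so the law belongs to $\mathcal S_2$, with $p=q^2$.
- **Ordered blocks.** Suppose that all values in block $i$ are below all values in block $i+1$. Take $(1,B,X^{\otimes2},X^{\otimes4})$ as covariate. For any level $t$ there is a block $i$ such that $m>t$ on all later blocks and $m\le t$ on all earlier ones. On a finite set, a quadratic polynomial in $(w_i'X)^2$ has the required signs within block $i$. Adding a large multiple of $B-i$ gives the required signs everywhere. So the law belongs to $\mathcal L$, in dimension at most $3q^4$.

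In either case, Theorem 4.2 shows that $a^*\le a_0$ for the corresponding model.

## 5 The optimal exponents

Let $Y|X\sim Q_{m(X)}$ for a known family $(Q_t)_{t\in[0,1]}$.

By an *exponential family* we mean $dQ_t(y)=e^{ty-\Lambda(t)}dQ_0(y)$, with $Q_0$ nondegenerate and $\Lambda$ finite on a neighbourhood of $[0,1]$. Any compact interval in the interior of a natural parameter space can be brought to this form.

In an *ordered probit or logit* model, $Y$ records the position of $t+\varepsilon$ among finitely many known cut points, where $\varepsilon$ has a known normal or logistic law.

**Theorem 5.1.** *Assume (H), let $k\ge2$, and let $(Q_t)$ be an exponential family or an ordered probit or logit model.*

(i) *If the response takes only two values, then $a^*(\mathcal S_k)=a^*(\mathcal L)=0$.*

(ii) *Otherwise, $a^*(\mathcal L)=2/5$ and $2/5\le a^*(\mathcal S_k)\le1/2$.*

**Proof.** In case (i), $Q_{1/2}$ is a mixture of $Q_0$ and $Q_1$ with positive weights. Apply Theorem 4.2 with $M=1$, $r=2$, $(t_{11},t_{12},t_{10})=(0,1,1/2)$ and $a_0=0$, and use (1.2). We turn to (ii).

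*Step 1: the exponent $2/5$ is attained*

Choose $y_1<y_2$, not atoms, which cut the line into three intervals of positive probability. Put $f_j(t)=Q_t(Y>y_j)$. We claim that $f_1'>0$ and that $f_1'f_2''-f_2'f_1''$ never vanishes on $[0,1]$.

For an exponential family, $f_j'(t)=\operatorname{Cov}_t(Y,1(Y>y_j))>0$. Suppose that the determinant vanishes at $t$. Then some nontrivial combination $e(Y)$ of the two indicators, once centred, is orthogonal to $1$, $Y$ and $Y^2$ under $Q_t$. The function $e$ is constant on each of the three intervals. Hence there is a polynomial $P$ of degree at most two, with zeros only in $\{y_1,y_2\}$, which has the sign of $e$ on each open interval where $e\ne0$. This gives $E_t[e(Y)P(Y)]>0$, a contradiction.

For the ordered models, let $\phi$ be the density of $\varepsilon$ and let $c_1<c_2$ be the corresponding cut points. Then $f_j'(t)=\phi(c_j-t)>0$. Since $(\log\phi)''<0$, the ratio $f_2'/f_1'$ has positive derivative. The claim follows.

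So $f_2\circ f_1^{-1}$ has a continuous second derivative that never vanishes. Take $U=1(Y>y_1)$, and let $V$ be a suitable positive or negative multiple of $1(Y>y_2)$. After extending $\Phi$ to $[0,1]$, assumptions (1)–(4) hold for $f_1(m)$ with $\eta=0$. Project the estimator of Theorem 3.1 onto the range of $f_1$, and apply the Lipschitz map $f_1^{-1}$. This gives $a^*(\mathcal L)\ge2/5$.

*Step 2: the lower bounds*

A second-order Taylor expansion of the likelihood ratio in $L^2(Q_t)$ gives, uniformly for small $\epsilon$,
$$\chi^2\big(\tfrac12Q_{t-\epsilon}+\tfrac12Q_{t+\epsilon}\,\|\,Q_t\big)\le C\epsilon^4.$$
For exponential families, the remainder is controlled by the finiteness of $\Lambda$ near $[0,1]$. For ordered models, the category probabilities are smooth and positive.

Take $r=2$ with equal weights, and
$$t_{i0}=(i-1/2)/M,\qquad t_{i1}=t_{i0}-\epsilon,\qquad t_{i2}=t_{i0}+\epsilon,\qquad Q_{ij}=Q_{t_{ij}}.$$

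With $M=\lceil n^{1/5}\rceil$ and $\epsilon=1/(3M)$, the blocks are ordered and $\epsilon^4\le M/n$. Hence $a^*(\mathcal L)\le2/5$. With $M=1$ and $\epsilon=n^{-1/4}/3$, we get $a^*(\mathcal S_2)\le1/2$. Now use (1.2). $\square$

The next result concerns the additive model (1.1). It gives the exact exponent when the errors depart slightly from independence.

**Theorem 5.2.** *Assume (H), and let $k\ge2$ and $0\le b\le2/5$. Suppose that $Y|X\sim N(m(X),v(X))$, where $v$ is unknown and $1\le v\le1+n^{-b}$. Then*
$$a^*(\mathcal S_k)=a^*(\mathcal L)=b.$$

**Proof.** Theorem 3.1 with $\eta=n^{-b}$ gives $a^*(\mathcal L)\ge b$. For the converse it suffices to treat $b>0$, since the model grows as $b$ decreases.

Choose $r\ge2$ with $2rb\ge1$. Let $z_1<\dots<z_r$ and $\alpha_j$ be the Gauss–Hermite nodes and weights, so that $z_S$ has the same first $2r-1$ moments as a standard normal variable $N$. Take $M=1$, $\epsilon^2=n^{-b}$, and
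$$t_{1j}=\tfrac12+\epsilon z_j,\quad Q_{1j}=N(t_{1j},1)\quad(j\ge1),\qquad t_{10}=\tfrac12,\quad Q_{10}=N(\tfrac12,1+\epsilon^2).$$
The density of $Q_{10}$ is at least $2^{-1/2}$ times that of $N(1/2,1)$. The usual Hermite expansion of Gaussian mixtures, as in Cai and Low (2011), therefore gives
$$\chi^2\Big(\sum_j\alpha_jQ_{1j}\,\Big\|\,Q_{10}\Big)\le\sqrt2\sum_{l\ge2r}\epsilon^{2l}\,\frac{(Ez_S^l-EN^l)^2}{l!}=O(\epsilon^{4r})=O(1/n).$$
We used that $z_S$ is bounded and that $(EN^l)^2\le l!$. Theorem 4.2 with $a_0=b$ gives $a^*(\mathcal S_2)\le b$. $\square$

In these hard instances the variance is only a two-valued function of the index.

We now return to the criterion of Geenens and Simar. For a score $f$, let
$$\tau(f)=E[\operatorname{sgn}(Y_1-Y_2)\operatorname{sgn}(f(X_1)-f(X_2))].$$

**Corollary 5.3.** *In both settings below, $m$ maximizes $\tau$ over all scores.*

(i) *Consider (1.1) in $\mathcal S_k$, with errors independent of $X$ whose density and fourth moment are bounded by a known constant. A polynomial-time estimator satisfies*
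$$E[\tau(m)-\tau(\hat m)]\le C(p+1)^{11k}(\log n)^2n^{-1/5}.$$

(ii) *Assume (H). For binary responses with $P(Y=1|X)=m(X)$ in $\mathcal S_2$, no polynomial-time score $\hat f$ satisfies $E[\tau(m)-\tau(\hat f)]\le Cp^Cn^{-a}$ throughout the model, for any $C$ and $a>0$.*

**Proof.** In both settings, the conditional mean of $\operatorname{sgn}(Y_1-Y_2)$ is an odd, nondecreasing, Lipschitz function of $m_1-m_2$. So $m$ is optimal.

If $\hat m$ misorders or ties a pair, then $|m_1-m_2|\le|\hat m(X_1)-m_1|+|\hat m(X_2)-m_2|$. Hence $\tau(m)-\tau(\hat m)\le C\|\hat m-m\|$, and Theorem 3.1 gives (i).

For (ii), use one block, equal weights and $(t_{11},t_{12},t_{10})=(0,1,1/2)$. Then $\tau(m)=E|m_1-m_2|$ is of order $p_0$. As in step 2 of Theorem 4.2, for large $A$ the assumed bound gives $\tau(\hat f)\ge\tau(m)/2$ with probability $1-o(1)$. For Gaussian challenges, $X$ and $Y$ are independent, so every score has $\tau=0$. Estimating $\tau(\hat f)$ from $n^4$ fresh pairs distinguishes the two cases. $\square$

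## 6 A dichotomy for categorical responses

Let $Y$ take $R$ values, and let $\gamma(t)\in\mathbb R^R$ be the probability vector of $Q_t$. Assume that $\gamma$ is known, one-to-one on $[0,1]$, and real-analytic on a neighbourhood of $[0,1]$. Say that the family *contains a mixture* if
$$\gamma(t_0)=\sum_{j=1}^r\alpha_j\gamma(t_j)\tag{6.1}$$
for some $t_0$ and $t_1<\dots<t_r$ in $[0,1]$, with $r\ge2$ and positive weights of sum one.

**Theorem 6.1.** *Let $k\ge2$ and let $\gamma$ be as above. If the family contains no mixture, then $a^*(\mathcal S_k)\ge a^*(\mathcal L)>0$. If it contains a mixture and (H) holds, then $a^*(\mathcal S_k)=a^*(\mathcal L)=0$.*

**Proof.** Under (6.1), Theorem 4.2 applies with $M=1$ and $a_0=0$, the divergence in (b) being zero. Suppose from now on that there is no mixture. Constants depend only on $\gamma$.

*Step 1: two consequences of analyticity*

There is a $\nu$ such that $1(\varphi>0)$ changes value at most $\nu$ times whenever $\varphi(t)$ is an affine function of $\gamma(t)$. Indeed, these functions form a finite-dimensional space of analytic functions. Its unit sphere is compact, and the number of zeros in $[0,1]$ is locally bounded on that sphere, by Hurwitz's theorem.

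There are also $c>0$ and $\beta\ge1$ such that, for every $t_0$ and every finitely supported law $\alpha$ on $[0,1]$,
$$\Big\|\int\gamma\,d\alpha-\gamma(t_0)\Big\|^2\ge c\Big(\int(t-t_0)^2d\alpha(t)\Big)^\beta.\tag{6.2}$$
By Carathéodory's theorem, it suffices to consider laws with $R+2$ atoms. The left side and the integral on the right are then analytic functions of $t_0$, the atoms and the weights, which range over a compact polytope. Since $\gamma$ is one-to-one and there is no mixture, the second function vanishes wherever the first does. So (6.2) is the Łojasiewicz inequality (Bierstone and Milman (1988), Theorem 6.4).

*Step 2: every cell has a useful split*

Use this $\nu$ in section 2, so that $D=d^\nu$. Let $v>0$ be the variance of the $m_i$ in a cell $I$, and let $\bar\gamma=\operatorname{av}_I\gamma(m_i)$. By (6.2), every $\gamma(m_i)$ is at distance at least $(cv^\beta)^{1/2}$ from $\bar\gamma$.

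Let $\theta$ be uniform on the unit sphere of $\mathbb R^R$, and put $\varphi(t)=\theta'(\gamma(t)-\bar\gamma)$. Then $P_\theta\{|\varphi(m_i)|<\tau\}\le C\tau v^{-\beta/2}$. So for some $\theta$, Lemma 2.1 applies with $\tau$ a small multiple of $v^{\beta/2}/D$. The resulting split lowers the within-cell variance of the vectors $\gamma(m_i)$ by at least
$$\|\operatorname{av}_I(\gamma(m_i)-\bar\gamma)1(X_i\in S)\|^2\ge c'D^{-5}v^\beta.\tag{6.3}$$

*Step 3: the risk*

Put $N=T=\lceil n^{1/(2R+2)}\rceil$. Run the procedure with $\mathcal G=\{0,1/N,\dots,1\}^R$ and $\ell(Y,u)=\|e_Y-u\|^2$, where $e_Y$ is the indicator vector of $Y$.

Let $\mathcal R(h)=\|h-\gamma(m)\|_n^2$. Up to a term free of $h$, the difference $\hat{\mathcal R}-\mathcal R$ is bounded on $\mathcal H$ by a variable $\Delta$. Lemma 2.2 gives $E\Delta\le CDn^{-1/4}\sqrt{\log n}\le CD/N$.

Let $\bar v_t$ be the average within-cell variance of the $m_i$ under $h_t$. By (6.3) and Jensen's inequality,
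$$\hat{\mathcal R}(h_{t+1})\le\hat{\mathcal R}(h_t)-c'D^{-5}\bar v_t^{\,\beta}+R/N^2+2\Delta.$$
Since $0\le\hat{\mathcal R}\le R$, some $t<T$ satisfies $\bar v_t^{\,\beta}\le CD^5(1/N+\Delta)$.

Relabel the cells of this $h_t$ by their rounded means $\bar\gamma$. As $\gamma$ is Lipschitz, the resulting map has $\mathcal R\le C\bar v_t+R/N^2$. In terms of $\hat{\mathcal R}$, the map $h_{t+1}$ does at least as well, and hence so does $h_T$. It follows that
$$\mathcal R(h_T)\le C\bar v_t+R/N^2+2\Delta.$$
Taking expectations and applying Lemma 2.2 once more, we obtain
$$E\|h_T-\gamma(m)\|^2\le C(D^6/N)^{1/\beta}.$$

Let $\hat m(x)$ minimize $\|\gamma(t)-h_T(x)\|$ over $t\in\{0,1/n,\dots,1\}$. Pointwise, $\|\gamma(\hat m)-\gamma(m)\|\le2\|h_T-\gamma(m)\|+C/n$. By (6.2) with a single atom and Jensen's inequality,
$$E\|\hat m-m\|^2\le C(D^6/N)^{1/\beta^2}.\qquad\square$$

## 7 Conclusion

Once an index model allows a turning point, and neither the link nor the design is assumed regular, the law of the response decides what can be computed. Under (H), binary responses and errors with unrestricted bounded variance admit no polynomial rate. The independent errors of Geenens and Simar do admit one, given a bounded fourth moment, and so does a third category in a probit model. In the level-index model, the optimal exponent is the same number, $2/5$, for all exponential families other than the Bernoulli.

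Three limits remain. For the single-index model with a non-Bernoulli exponential family, we have located the exponent only within $[2/5,1/2]$. The hard instances use step links and a signal that shrinks polynomially with the dimension, so they do not settle estimation to a fixed accuracy, or estimation with Lipschitz links and a bounded index. Finally, the powers of the dimension in our risk bounds are large, and we have not tried to optimize them.

## APPENDIX

**Proof of Lemma 2.2.** Extend $A$ linearly to $\mathbb R^D$. Membership of $\{\psi_l>y\}$ is determined by the sign of $y$ and the signs of three polynomials of degree at most two in $z$:
$$\operatorname{dist}(z,W)^2,\qquad(Az)_l,\qquad(Az)_l^2-y^2\|Az\|^2.$$
These lie in a vector space of dimension at most $(D+1)^2$. By Sauer's lemma, the splits have at most $(n+1)^{CD^2}$ traces on $n$ points.

One round chooses a split and two labels for each label. So $\mathcal H$ has at most $\{(n+1)^{CD^2}|\mathcal G|^2\}^{T|\mathcal G|}$ restrictions to the sample.

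Symmetrize, and condition on the data. Each Rademacher sum is sub-Gaussian with variance factor at most $\sum_i\xi_i^2$. The maximal inequality for finitely many sub-Gaussian variables, together with $E(\sum_i\xi_i^2)^{1/2}\le\sqrt{Kn}$, gives the result. $\square$

**The exponent $2/3$ without a time limit.** Suppose first that a bounded statistic $U$ has conditional mean $m$. Minimize $\sum_i(U_i-f(X_i))^2$ over the functions
$$f(x)=M^{-1}\sum_{j=1}^M1(\beta_j'x>0).$$
They have at most $(n+1)^{dM}$ restrictions to $n$ points. In $\mathcal L$, one of them agrees on the sample with $M^{-1}\sum_j1(m>j/M)$, which is within $1/M$ of $m$. The empirical excess loss of the minimizer therefore has expectation at most $M^{-2}$.

By Theorem 11.4 of Györfi et al (2002), the risk is at most twice this expectation plus $CdM\log n/n$. Optimizing $M$ gives $C(d\log n/n)^{2/3}$.

For the first two rows of the table, apply this to $U=1(Y>y_1)$, whose mean is an increasing bi-Lipschitz function of $m$. For the third row, clip $Y$ at $\pm(2+\log n)$. This changes its conditional mean by $O(1/n)$ and costs only logarithmic factors.

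## References

[1] Bierstone E. and Milman P.D. (1988). Semianalytic and subanalytic sets, Publ. Math. IHÉS, 67, 5-42.

[2] Bruna J., Pillaud-Vivien L. and Zweig A. (2023). On single index models beyond Gaussian data, arXiv:2307.15804.

[3] Bruna J., Regev O., Song M.J. and Tang Y. (2021). Continuous LWE, Proc. STOC.

[4] Cai T.T. and Low M.G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional, Ann. Statist., 39, 1012-1041.

[5] Damian A., Pillaud-Vivien L., Lee J.D. and Bruna J. (2024). Computational-statistical gaps in Gaussian single-index models, Proc. COLT.

[6] Diakonikolas I., Kane D.M., Manurangsi P. and Ren L. (2022). Cryptographic hardness of learning halfspaces with Massart noise, Proc. NeurIPS.

[7] Diakonikolas I., Kane D.M. and Tzamos C. (2021). Forster decomposition and learning halfspaces with noise, Proc. NeurIPS.

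[8] Diakonikolas I., Tzamos C. and Kane D.M. (2023). A strongly polynomial algorithm for approximate Forster transforms and its application to halfspace learning, Proc. STOC; theorem numbering from arXiv:2212.03008.

[9] Duan N. and Li K.C. (1991). Slicing regression: a link-free regression method, Ann. Statist., 19, 505-530.

[10] Forster J. (2002). A linear lower bound on the unbounded error probabilistic communication complexity, J. Comput. System Sci., 65, 612-625.

[11] Geenens G. and Simar L. (2005). Index coefficients estimation in single-index models: the Generalized Maximum Rank Correlation Estimator, IAP Statistics Network, Technical Report 0560.

[12] Globus-Harris I., Harrison D., Kearns M., Roth A. and Sorrell J. (2023). Multicalibration as boosting for regression, Proc. ICML.

[13] Gollakota A., Gopalan P., Klivans A.R. and Stavropoulos K. (2023). Agnostically learning single-index models using omnipredictors, arXiv:2306.10615.

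[14] Györfi L., Kohler M., Krzyżak A. and Walk H. (2002). A Distribution-Free Theory of Nonparametric Regression, Springer.

[15] Han A.K. (1987). Non-parametric analysis of a generalized regression model, J. Econometrics, 35, 303-316.

[16] Hristache M., Juditsky A. and Spokoiny V. (2001). Direct estimation of the index coefficient in a single-index model, Ann. Statist., 29, 595-623.

[17] Ichimura H. (1993). Semiparametric least squares (SLS) and weighted SLS estimation of single-index models, J. Econometrics, 58, 71-120.

[18] Jung C., Lee C., Pai M., Roth A. and Vohra R. (2021). Moment multicalibration for uncertainty estimation, Proc. COLT.

[19] Kakade S.M., Kalai A.T., Kanade V. and Shamir O. (2011). Efficient learning of generalized linear and single index models with isotonic regression, Proc. NIPS.

[20] Kalai A.T. (2004). Learning monotonic linear functions, Proc. COLT.

[21] Kalai A.T. and Sastry R. (2009). The Isotron algorithm: high-dimensional isotonic regression, Proc. COLT.

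[22] Mansour Y. and McAllester D. (2002). Boosting using branching programs, J. Comput. System Sci., 64, 103-112.

[23] Song M.J., Zadik I. and Bruna J. (2021). On the cryptographic hardness of learning single periodic neurons, Proc. NeurIPS.

[24] Tiegel S. (2023). Hardness of agnostically learning halfspaces from worst-case lattice problems, Proc. COLT.
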